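# A Reflection Proof of the Regret Bound for Exponential Family MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chowdhury, Gopalan and Maillard (2021) proved that their algorithm Exp-UCRL has regret $\tilde O(d\sqrt{H^3N})$ over $N$ steps of an episodic Markov decision process (MDP) with horizon $H$ and $d$-parameter exponential family transitions. We give a short, self-contained proof of this theorem, with the same algorithm and hypotheses and with smaller constants. The idea is to reflect the optimistic parameter through the true one. One application of Hölder's inequality then shows that regret forces a determinant to grow. Bellman recursion, transportation inequalities and the Azuma–Hoeffding inequality all disappear from the argument. The proof yields the sharper bound $\tilde O(d\sqrt{HN})$, and it also covers posterior sampling.

## 1 COMPARING MODELS IN REINFORCEMENT LEARNING

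We study an episodic MDP with state space $\mathcal S$, action space $\mathcal A$, horizon $H$, a known reward function $R:\mathcal S\times\mathcal A\to[0,1]$, and a transition kernel $P_{\theta^\star}$ with unknown $\theta^\star\in\mathbb R^d$. To analyze an optimistic learner, one must compare the value of a policy under two models, and then charge the difference to the information gathered by playing it. For exponential families, this can be done for a whole episode at once.

**Comparison by Steps** The main result of Chowdhury et al. (2021), henceforth CGM, is their Theorem 2. Its proof has four parts:

1. A Bellman recursion splits the value difference into one-step errors.
2. The Azuma–Hoeffding inequality controls the martingale remainder.
3. Transportation inequalities turn the one-step errors into KL divergences.
4. An elliptical potential argument sums these divergences, after a correction for the delay in updating the Gram matrix.

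The later work on this model that we know of treats other algorithms. Li et al. (2022) obtain the same rate by score matching. Ouhamma et al. (2023) analyze a randomized method for unknown rewards, gaining a factor $\sqrt H$ and losing a factor $\sqrt d$.

For Gaussian dynamics, Kakade et al. (2020) use a simulation lemma proved with stopping times. For general model classes, Wang et al. (2024) show that optimistic maximum likelihood is nearly horizon-free when returns are normalized. Their proof uses variance bounds, the eluder dimension and the removal of exceptional episodes.

**Comparison by Trajectories** One can also bound a value difference by a distance between trajectory laws, as in Foster et al. (2021). A further lemma is then needed to return to individual transitions. Examples are the Hellinger process bounds of Kabanov et al. (1986) and the subadditivity lemma of Foster et al. (2024, Lemma D.2). Levy et al. (2026) apply the latter to stopped trajectories in contextual MDPs. This line of work is the closest to ours. We replace that lemma and the stopping by a pointwise identity between three densities.

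**Learning Model and Regret** The transition densities of CGM, with respect to a fixed $\sigma$-finite measure, are

$$P_\theta(s'|s,a)=h_0(s',s,a)\exp\Big(\sum_{i=1}^d\theta_i\,\psi(s')^\top A_i\varphi(s,a)-Z_{s,a}(\theta)\Big),\qquad\theta\in\mathbb R^d. \tag{1}$$

The functions $h_0,\psi,\varphi$ and the $p\times q$ matrices $A_i$ are known, and $Z_{s,a}$ is the log-normalizer. As in CGM, the family is defined on all of $\mathbb R^d$, and the Gram matrix $\mathbb A=(\operatorname{tr}A_iA_j^\top)_{i,j}$ is invertible. We write $\|x\|_W^2=x^\top Wx$.

Episode $t\le T$ starts from a fixed state $s_1^t$. The learner picks a policy $\pi^t=(\pi_h^t)_{h\le H}$, plays $a_h^t=\pi_h^t(s_h^t)$, and observes $s_{h+1}^t\sim P_{\theta^\star}(\cdot|s_h^t,a_h^t)$. Let $V_\theta^\pi(s)$ be the expected sum of the $H$ rewards of $\pi$ under $P_\theta$, starting from $s$. With $N=TH$ and $\pi^\star$ optimal for $\theta^\star$, the regret is

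$$\mathcal R(N)=\sum_{t=1}^T\big(V_{\theta^\star}^{\pi^\star}(s_1^t)-V_{\theta^\star}^{\pi^t}(s_1^t)\big).$$

**Outline and Contribution** Section 2 proves CGM's concentration theorem by the classical likelihood mixture, so that no result of theirs is assumed. Section 3 states the regret bounds and checks that they imply the original ones. Section 4 shows the reflection in an example, and Section 5 contains the new proof.

Beyond elementary inequalities and calculus, we import only Ville's inequality (Ville, 1939): *a nonnegative martingale with $M_0=1$ satisfies $\mathbb P(\exists n:M_n\ge1/\delta)\le\delta$.*

## 2 CONFIDENCE SETS FOR TRANSITION DYNAMICS

Let $J_{s,a}$ be the matrix with columns $A_i\varphi(s,a)$, and put $G_{s,a}=J_{s,a}^\top J_{s,a}$. Let $\mathbb C_{s,a}^\theta$ be the covariance of $\psi(s')$ under $P_\theta(\cdot|s,a)$, and set

$$\alpha=\inf_{\theta,s,a}\lambda_{\min}(\mathbb C_{s,a}^\theta),\qquad\beta=\sup_{\theta,s,a}\lambda_{\max}(\mathbb C_{s,a}^\theta).$$

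Differentiating under the integral gives $\nabla Z_{s,a}(\theta)=J_{s,a}^\top\mathbb E_{s,a}^\theta[\psi(s')]$ and $\nabla^2Z_{s,a}(\theta)=J_{s,a}^\top\mathbb C_{s,a}^\theta J_{s,a}$. The KL divergence between $P_\theta(\cdot|s,a)$ and $P_{\theta+\Delta}(\cdot|s,a)$ is therefore

$$\mathrm{KL}_{s,a}(\theta,\theta+\Delta)=Z_{s,a}(\theta+\Delta)-Z_{s,a}(\theta)-\Delta^\top\nabla Z_{s,a}(\theta), \tag{2}$$

and Taylor's theorem gives

$$\tfrac\alpha2\|\Delta\|_{G_{s,a}}^2\le\mathrm{KL}_{s,a}(\theta,\theta+\Delta)\le\tfrac\beta2\|\Delta\|_{G_{s,a}}^2. \tag{3}$$

Consider transitions $(s_k,a_k,s_k')_{k\ge1}$ adapted to a filtration $(\mathcal F_k)$. Assume that $(s_k,a_k)$ is $\mathcal F_{k-1}$-measurable, and that $s_k'$ has law $P_{\theta^\star}(\cdot|s_k,a_k)$ given $\mathcal F_{k-1}$. The penalized maximum likelihood estimate $\theta_n$ minimizes the strongly convex function

$$F_n(\theta)=-\sum_{k=1}^n\log\frac{P_\theta(s_k'|s_k,a_k)}{P_{\theta^\star}(s_k'|s_k,a_k)}+\frac\eta2\|\theta\|_{\mathbb A}^2,\qquad\eta>0.$$

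The denominators do not affect the minimizer. Define

$$D_n(\theta)=\sum_{k=1}^n\mathrm{KL}_{s_k,a_k}(\theta_n,\theta)+\frac\eta2\|\theta-\theta_n\|_{\mathbb A}^2,\qquad C_{\mathbb A,n}=\frac{\int e^{-\eta\|\theta\|_{\mathbb A}^2/2}\,d\theta}{\int e^{-D_n(\theta)}\,d\theta}\ \ge1 .$$

**Theorem 1** (Concentration; CGM, Theorem 1)**.** *For $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$D_n(\theta^\star)\le\tfrac\eta2\|\theta^\star\|_{\mathbb A}^2+\log(C_{\mathbb A,n}/\delta)\quad\text{for all }n\ge0.$$

*If $\beta<\infty$, then $C_{\mathbb A,n}\le\det\big(I+\beta\eta^{-1}\mathbb A^{-1}\sum_{k\le n}G_{s_k,a_k}\big)^{1/2}$.*

*Proof.* Up to an affine function, $F_n$ equals $\sum_{k\le n}Z_{s_k,a_k}+\frac\eta2\|\cdot\|_{\mathbb A}^2$. Since $\nabla F_n(\theta_n)=0$, identity (2) gives $F_n(\theta)-F_n(\theta_n)=D_n(\theta)$. Also $F_n(\theta^\star)=\frac\eta2\|\theta^\star\|_{\mathbb A}^2$. Hence

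$$M_n:=\frac{\int e^{-F_n(\theta)}\,d\theta}{\int e^{-\eta\|\theta\|_{\mathbb A}^2/2}\,d\theta}=\frac{e^{-F_n(\theta_n)}}{C_{\mathbb A,n}}=\frac{\exp\big(D_n(\theta^\star)-\frac\eta2\|\theta^\star\|_{\mathbb A}^2\big)}{C_{\mathbb A,n}}.$$

By its definition, $M_n$ is a Gaussian average of likelihood ratios. It is thus a nonnegative martingale with $M_0=1$, and Ville's inequality gives the first claim.

For the second, (3) gives $D_n(\theta)\le\frac12\|\theta-\theta_n\|_U^2$ with $U=\eta\mathbb A+\beta\sum_{k\le n}G_{s_k,a_k}$. Evaluating the two Gaussian integrals yields $C_{\mathbb A,n}\le(\det U/\det(\eta\mathbb A))^{1/2}$. ∎

We claim no novelty for this proof. Mixing likelihood ratios is classical (Robbins, 1970), and Kirschner et al. (2025) give a modern account.

## 3 REGRET BOUNDS IN BILINEAR EXPONENTIAL MDPS

### 3.1 The Optimistic Algorithm

Before episode $t$, Exp-UCRL uses its $n=(t-1)H$ observed transitions to form

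$$\Theta_n=\big\{\theta:\ D_n(\theta)\le\tfrac\eta2B_{\mathbb A}^2+\log(2C_{\mathbb A,n}/\delta)\big\}.$$

It then plays $\pi^t$, where $(\pi^t,\hat\theta_t)$ maximizes $V_\theta^\pi(s_1^t)$ over policies $\pi$ and parameters $\theta\in\Theta_n$. As the algorithm presupposes, the maximizers exist and are chosen measurably.

**Theorem 2** (Regret of Exp-UCRL)**.** *Suppose that $\|\theta^\star\|_{\mathbb A}\le B_{\mathbb A}$, that $\|\mathbb A^{-1}G_{s,a}\|\le B_{\varphi,\mathbb A}$ for all $(s,a)$, and that $0<\alpha\le\beta<\infty$. For $\eta>0$ and $\delta\in(0,1]$, put*

$$\kappa=\frac\beta\alpha,\qquad\gamma_N=d\log\Big(1+\frac{\beta B_{\varphi,\mathbb A}N}\eta\Big),\qquad\beta_N(\delta)=\frac\eta2B_{\mathbb A}^2+\gamma_N+\log\frac2\delta.$$

*With probability at least $1-\delta$,*

$$\mathcal R(N)\le H\sqrt{T\big(16\kappa\,\beta_N(\delta)\gamma_N+6\log(2/\delta)\big)}. \tag{4}$$

**Remark 1** (The original statement)**.** With $c=1+\beta B_{\varphi,\mathbb A}H/\eta\ge1$, the bound in CGM's Theorem 2 is

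$$2H\sqrt{2\kappa c\,\beta_N(\delta)N\gamma_N}+2H\sqrt{2N\log(2/\delta)}+\tfrac{2H}3\kappa c\,\beta_N(\delta)\gamma_N. \tag{5}$$

It too requires $0<\alpha\le\beta<\infty$. If $H\ge2$, then $T\le N/2$, so the right side of (4) is at most

$$2H\sqrt{2\kappa\,\beta_N(\delta)N\gamma_N}+H\sqrt{3N\log(2/\delta)},$$

which is at most (5) term by term. If $H=1$, values do not depend on $\theta$, so the algorithm acts optimally and $\mathcal R(N)=0$. The original theorem thus follows for every choice of parameters.

**On the Dependency on $H$** Bound (4) is $\tilde O(d\sqrt{HN})$, a factor $H$ below the original rate. One factor $\sqrt H$ is saved by summing over episodes instead of steps, and the other by avoiding $c$. This scaling in $H$ is what the results of Wang et al. (2024) would lead one to expect. Here it is a by-product of the shorter proof.

### 3.2 The Posterior Sampling Algorithm

In the Bayesian setting, $\theta^\star$ is drawn from a known prior. Before episode $t$, CGM's algorithm Exp-PSRL samples $\hat\theta_t$ from the posterior and plays a policy $\pi^t$ that is optimal for $\hat\theta_t$.

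**Theorem 3** (Bayes regret of Exp-PSRL)**.** *If the hypotheses of Theorem 2 hold almost surely under the prior, then*

$$\mathbb E[\mathcal R(N)]\le4H\sqrt{\kappa\,\beta_N(1/N)\gamma_NT}+1.$$

The comparison in Remark 1 shows in the same way that this implies CGM's Theorem 3.

## 4 AN EXAMPLE OF REFLECTION

Take Gaussian dynamics $s'=M\varphi(s,a)+\zeta$, with $\zeta\sim\mathcal N(0,\sigma^2I)$ and $M$ unknown. This is (1) with $\psi(s')=s'/\sigma^2$ and $\alpha=\beta=\sigma^{-2}$. The log-likelihood ratio of $M+\Delta$ against $M$ contains a term linear in the noise. That term changes sign for the reflected parameter $M-\Delta$, so

$$P_{M+\Delta}(s'|s,a)\,P_{M-\Delta}(s'|s,a)=P_M(s'|s,a)^2\exp\big(-\|\Delta\varphi(s,a)\|^2/\sigma^2\big).$$

This pairing of opposite shifts is familiar from lower bounds on the Gaussian measure of a shifted symmetric set. It works in every family (1). Because it is pointwise, it can be multiplied along a trajectory however the actions depend on the states.

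## 5 PROOF: THEOREMS 2 AND 3

Write $b=\beta_N(\delta)$, and let $\mathbb E_t$ denote expectation given everything fixed before episode $t$ is played. Define

$$W_t=\eta\mathbb A+\alpha\sum_{\tau<t}\sum_{h\le H}G_{s_h^\tau,a_h^\tau},\qquad\rho_t=\frac{\det W_{t+1}}{\det W_t}.$$

The eigenvalues of $\mathbb A^{-1}G_{s,a}$ are at most $B_{\varphi,\mathbb A}$, so $G_{s,a}\preceq B_{\varphi,\mathbb A}\mathbb A$. Together with Theorem 1 and $\alpha\le\beta$, this gives

$$C_{\mathbb A,n}\le e^{\gamma_N}\quad(n\le N),\qquad\prod_{t=1}^T\rho_t=\frac{\det W_{T+1}}{\det(\eta\mathbb A)}\le e^{\gamma_N}. \tag{6}$$

**Step 1: Optimism** With $n=(t-1)H$, let $\Delta_t=\hat\theta_t-\theta^\star$ if both parameters lie in $\Theta_n$, and let $\Delta_t=0$ otherwise. Put

$$g_t=\frac1H\big(V_{\theta^\star+\Delta_t}^{\pi^t}(s_1^t)-V_{\theta^\star}^{\pi^t}(s_1^t)\big).$$

Both $\Delta_t$ and $g_t$ are fixed before episode $t$. By Theorem 1, with probability at least $1-\delta/2$, every $\Theta_n$ contains $\theta^\star$. On that event, optimism and the Cauchy–Schwarz inequality give

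$$\mathcal R(N)\le H\sum_tg_t\le H\Big(T\sum_tg_t^2\Big)^{1/2}. \tag{7}$$

By (3) and (6), every $\theta\in\Theta_n$ satisfies $\|\theta-\theta_n\|_{W_t}^2\le2D_n(\theta)\le2b$. So, on or off that event, the triangle inequality gives

$$\|\Delta_t\|_{W_t}^2\le8b. \tag{8}$$

**Step 2: Reflection** Let $Y_t=\frac\beta3\sum_{h\le H}\|\Delta_t\|_{G_{s_h^t,a_h^t}}^2$. We claim that

$$\mathbb E_t\big[e^{-Y_t}\big]\le1-g_t^2/3. \tag{9}$$

Let $f,f_+,f_-$ be the densities of the trajectory $(s_2^t,\dots,s_{H+1}^t)$ when $\pi^t$ is run under $\theta^\star$, $\theta^\star+\Delta_t$ and $\theta^\star-\Delta_t$, respectively. For a single transition, the terms linear in $\Delta_t$ cancel in (1):

$$P_{\theta^\star+\Delta_t}P_{\theta^\star-\Delta_t}=P_{\theta^\star}^2\exp\big(2Z_{s,a}(\theta^\star)-Z_{s,a}(\theta^\star+\Delta_t)-Z_{s,a}(\theta^\star-\Delta_t)\big).$$

By (2) and (3), the exponent is at least $-\beta\|\Delta_t\|_{G_{s,a}}^2$. Multiplying over the $H$ transitions gives $f_+f_-\ge f^2e^{-3Y_t}$.

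Let $u=\frac12\int|f_+-f|$, so that $\int\min(f,f_+)=1-u$ and $\int\max(f,f_+)=1+u$. The total reward is a function of the trajectory with values in $[0,H]$, so $|g_t|\le u$. By Hölder's inequality with three equal exponents,

$$\begin{aligned}\int fe^{-Y_t}\le\int(ff_+f_-)^{1/3}&=\int\big(\min(f,f_+)\cdot\max(f,f_+)\cdot f_-\big)^{1/3}\\&\le\big((1-u)(1+u)\big)^{1/3}\le1-u^2/3.\end{aligned}$$

This proves (9).

**Step 3: Growth of the Determinant** The eigenvalues of $W_t^{-1/2}W_{t+1}W_t^{-1/2}$ are at least $1$, and their product is $\rho_t$. Each is therefore at most $\rho_t$, which means $W_{t+1}\preceq\rho_tW_t$.

Put $m=8\kappa b/3$, and note that $m\ge\frac83\log2>1$. By (8) and Bernoulli's inequality,

$$1+Y_t=1+\tfrac\kappa3\|\Delta_t\|_{W_{t+1}-W_t}^2\le1+m(\rho_t-1)\le\rho_t^m.$$

For $y\ge0$ we have $(1+y)(1+e^{-y})\ge1+y+e^{-y}\ge2$. Hence (9) gives

$$\mathbb E_t\big[\rho_t^{-m}\big]\le\mathbb E_t\Big[\frac1{1+Y_t}\Big]\le\frac{1+\mathbb E_t[e^{-Y_t}]}2\le1-\frac{g_t^2}6\le e^{-g_t^2/6}. \tag{10}$$

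**Final Step** Successive conditioning in (10) shows that $\mathbb E\big[\prod_t\rho_t^{-m}e^{g_t^2/6}\big]\le1$. By (6),

$$\mathbb E\exp\Big(\frac16\sum_tg_t^2\Big)\le e^{m\gamma_N}. \tag{11}$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_tg_t^2\le6m\gamma_N+6\log(2/\delta)=16\kappa b\gamma_N+6\log(2/\delta).$$

A union bound with (7) gives (4), which proves Theorem 2. ∎

**Posterior Sampling** We use the reduction of Osband et al. (2013). Take $\delta=1/N$, and define $\Theta_n$, $\Delta_t$ and $g_t$ as above, using the sampled $\hat\theta_t$. Inequalities (8)–(11) did not use optimism, so they hold conditionally on $\theta^\star$. Jensen's inequality applied to (11) gives $\mathbb E\sum_tg_t^2\le16\kappa b\gamma_N$.

Given the observed history, $\hat\theta_t$ and $\theta^\star$ have the same law, and $\Theta_n$ is fixed. It follows that $\mathbb E V_{\theta^\star}^{\pi^\star}(s_1^t)=\mathbb E V_{\hat\theta_t}^{\pi^t}(s_1^t)$. It also follows, by Theorem 1, that $\mathbb P(\hat\theta_t\notin\Theta_n)=\mathbb P(\theta^\star\notin\Theta_n)\le1/(2N)$. Since values lie in $[0,H]$,

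$$\mathbb E[\mathcal R(N)]\le H\,\mathbb E\sum_tg_t+\frac{TH}N\le H\sqrt{16\kappa b\gamma_NT}+1.$$

This proves Theorem 3. ∎

**Remark 2** (Borrowed ingredients)**.** Writing a product of two densities as minimum times maximum comes from the standard proof of Le Cam's inequality (Tsybakov, 2009, Lemma 2.3). The comparison $W_{t+1}\preceq\rho_tW_t$ is Lemma 12 of Abbasi-Yadkori et al. (2011). We have not seen the reflection inequality (9), or its use to obtain (10), in earlier work.

## 6 CONCLUDING REMARKS

The regret theorem for Exp-UCRL follows from two facts about likelihood ratios. Their Gaussian average is a martingale, which gives the confidence sets. Their product at two reflected parameters has no linear term, which ties regret to the growth of a determinant.

The proof keeps CGM's global curvature assumptions, which are restrictive. In particular, the reflected parameter may lie outside the confidence set, so the upper bound $\beta$ is used there too. We have not addressed whether an equally short argument can replace $\beta/\alpha$ by a local quantity at $\theta^\star$.
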